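# A Short Proof of the Convergence Rate and Asymptotic Normality of a Parallel Robbins–Monro Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhu and Yin studied a Robbins–Monro method whose coordinates are updated by different processors at random times. We derive their rate theorem and their central limit theorem from one pathwise estimate, in which two running means remove the asynchronism. As in their paper, the iterates are taken to converge, the computation times are bounded and have limiting averages, and the linearization at the root is sufficiently stable. The rate $o(n^{-\delta})$, $0<\delta<\frac12$, is obtained under a series condition on the noise. Asymptotic normality is obtained for moving averages of independent innovations that satisfy a Lindeberg condition and are independent of the computation times. One noise condition and the limiting covariance need correction in the original paper, and we prove the corrected statements.

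## §1. Introduction

In a parallel stochastic approximation algorithm, the processors work at their own speeds and use information that is slightly out of date. Kushner and Yin [3] analyzed such algorithms by weak convergence, and Yin and Zhu [2] established the strong consistency of a randomly truncated version. Starting from consistency, Zhu and Yin [1] stated an almost sure rate (their Theorem 1) and asymptotic normality (their Theorems 2 and 3).

The argument in [1] diagonalizes the Jacobian $D$ of the regression function and follows each coordinate on its own clock. It then quotes a convergence theorem for recursions, a central limit theorem for stochastic approximation, and a theorem on random time changes. The first step is problematic, since a basis that diagonalizes $D$ need not keep the update matrices diagonal.

We keep all coordinates on the common clock. We subtract a running mean of the noise from the iterate, and multiply the result by a matrix built from the running mean of the update matrices. What remains obeys a linear recursion with a constant matrix, up to small errors. This gives one deterministic inequality, Lemma 1, from which both theorems follow. No products of random matrices, random time changes, tightness arguments or earlier rate theorems are needed.

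The ingredients have a history. The multiplication is a discrete form of the near-identity substitution in Krylov–Bogolyubov averaging [4], and is related to the perturbed-state methods in [5]. Cesàro conditions on the coefficients of linear recursions appear in Walk and Zsidó [6] and in Kouritzin and Sadeghi [7]. Deterministic noise conditions for a prescribed rate appear in Chong, Wang and Kulkarni [8]. Comparison with a weighted sum of the noise is the method of Kersting [9] and Ruppert [10], and the scalar inequality that ends the proof of Lemma 1 is of the type used by Chung [11]. The closest central limit theorem we know is Zhang's [12, Theorem 2.3], which treats the synchronous recursion by means of random matrix products. The contribution here is the combination of these devices in a single estimate that also handles the clocks and the delays.

Two points in [1] must be corrected. Its condition (A2) omits a weight that its proof uses, and its covariance formulas are wrong in general. Counterexamples follow our Theorems 1 and 2. No other hypothesis is strengthened.

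Section 2 describes the algorithm and the conditions. Section 3 contains the pathwise estimate and the rate. Section 4 treats the limit distribution.

## §2. The Algorithm

Let $b:R^r\to R^r$ have the root $0$. Processor $i$ controls the coordinate $x^i$ and spends a positive integer time $y^i_j$ on its $j$th computation. We call the $y_j^i$ the *clocks*. Put

$$\tau_0^i=0,\qquad \tau_j^i=y_1^i+\dots+y_j^i,\qquad N_i(n)=\max\{j:\tau_j^i\le n\}.$$

Let $I_n$ be the diagonal matrix whose $i$th entry $I_n^i$ is $1$ if $n\in\{\tau_1^i,\tau_2^i,\dots\}$ and $0$ otherwise. The identity matrix is $I$.

At time $n$, processor $i$ is working with the state $\tilde x_n^i\in R^r$ and the noise $\xi_n^i$ that it read at time $\tau^i_{N_i(n)}$. Writing $b(\tilde x_n)=(b^1(\tilde x_n^1),\dots,b^r(\tilde x_n^r))'$, the algorithm is

$$x_{n+1}=x_n+\frac1n I_{n+1}\big(b(\tilde x_n)+\xi_n\big).\tag{2.1}$$

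We also allow the two variants in [1].

- *Truncation.* If the length of $x_n+\frac1n(b(\tilde x_n)+\xi_n)$ exceeds a current positive bound, the iterate is reset to a fixed point and the bound is raised.
- *Gain.* In coordinate $i$, the gain $1/n$ may be replaced, for large $n$, by $1/\tau^i_{N_i(n)}$.

We use the following conditions.

**(C1)** $x_n\to0$ a.s.

**(C2)** There are constants $M$ (an integer) and $\mu^i$ such that $y_j^i\le M$ and $\tau_j^i/j\to\mu^i$ a.s.

**(C3)** $b(x)=Dx+o(|x|)$ as $x\to0$, where $D$ is symmetric, its eigenvalues are at most $-\rho$, and $\rho>M/2$.

**(C4)** For a given $\delta\in(0,\frac12)$, we have $\xi^i_{\tau_j^i}=\phi_j^i+\psi_j^i$, where almost surely

$$(\tau_j^i)^\delta\psi_j^i\to0\qquad\text{and}\qquad\sum_{j\ge1}(\tau_j^i)^{\delta-1}\phi_j^i\ \text{ converges}.$$

Write $\mu=\operatorname{diag}(\mu^1,\dots,\mu^r)$.

**Remark.** Condition (C1) is the starting point of [1] as well. There it is quoted from [2] for the truncated algorithm, under (A1) and (A2) of [1], when $b$ is continuous, has no other root, and admits a $C^2$ function $v$ with $|v(x)|\to\infty$ as $|x|\to\infty$ and with $v(x)\ne v(0)$, $v_x(x)\mu^{-1}b(x)<0$ for $x\neq0$. We do not reprove it.

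Condition (C2) follows from (A1) of [1]. That condition makes the clocks bounded and provides $\mu_j^i\to\mu^i$ such that the $y_j^i-\mu_j^i$, $j\ge2$, are centered and uncorrelated with bounded second moments. The averages of such variables tend to $0$ a.s. [13, Theorem 5.1.2].

Condition (C3) is (A3). Condition (C4) is (A2) in the form used in the proof of Lemma 1 of [1]. It implies the printed form by Abel's test.

From now on we use the norm $|x|=(x'\mu x)^{1/2}$ and its operator norm. Set

$$A=\mu^{-1}D,\qquad a=\rho/M>\tfrac12 .$$

Since $1\le\mu^i\le M$, we have $x'\mu Ax=x'Dx\le-a|x|^2$. Hence, with $t^{B}=\exp(B\log t)$,

$$|I+A/n|\le1-a/n+O(n^{-2}),\qquad |t^{-A}|\le t^{a}\quad(0<t\le1).\tag{2.2}$$

Since $0\le n-\tau^i_{N_i(n)}<M$, condition (C2) gives

$$\bar I_n:=\frac1n\sum_{k=1}^nI_k=\operatorname{diag}\Big(\frac{N_i(n)}n\Big)\to\mu^{-1}\quad\text{a.s.}$$

The matrix that removes the asynchronism is

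$$H_n=I+(\mu^{-1}-\bar I_n)D.\tag{2.3}$$

It depends only on the clocks, is bounded by a nonrandom constant, and tends to $I$ a.s.

## §3. The Rate $x_n=o(n^{-\delta})$

Take any splitting $I_{n+1}\xi_n=g_n+\zeta_n$, $n\ge0$, of the noise. We keep $g_n$ in an explicit weighted sum and control $\zeta_n$ through its running mean:

$$z_n=\frac1n\sum_{k=1}^{n-1}\Big(\frac kn\Big)^{-A-I}H_{k+1}g_k,\qquad \bar\zeta_n=\frac1n\sum_{k=0}^{n-1}\zeta_k.\tag{3.1}$$

Let $\kappa(x)=|b(x)-Dx|/|x|$, with $\kappa(0)=0$. The errors will be measured by

$$\epsilon_n=\min\Big\{1,\ \frac1n+|\bar I_n-\mu^{-1}|+\max_i\kappa(\tilde x_n^i)\Big\},$$

$$q_n=\epsilon_n|z_n|+\frac1n+\sum_{k=n-M}^{n+1}\Big(|\bar\zeta_k|+\frac{|g_k|}n\Big),$$

where terms with $k<1$ are omitted. Under (C1)–(C3), $\epsilon_n\to0$ a.s.

Fix $\alpha\in(\frac12,a)$. For a nonnegative sequence $p$, put

$$(Tp)_n=p_n+n^{-\alpha}\sum_{k=1}^nk^{\alpha-1}p_k.$$

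Since $\sum_{k\le n}k^{\alpha-\beta-1}$ diverges and is $O(n^{\alpha-\beta})$ for $\beta<\alpha$,

$$p_n=o(n^{-\beta})\ \text{ implies }\ (Tp)_n=o(n^{-\beta})\qquad(0<\beta\le\tfrac12).\tag{3.2}$$

**Lemma 1.** *Assume* (C3). *On every sample path on which* (C1) *and* (C2) *hold and* $\xi_n=o(n)$,

$$|x_n-z_n|=O\big((Tq)_n\big).$$

*The implied constant may depend on the path.*

*Proof.* Throughout, $n$ is large. Since $x_n+\frac1n(b(\tilde x_n)+\xi_n)\to0$, truncations eventually stop.

*The delays.* The sequence $b(\tilde x_k)$ is bounded, and $\zeta_k=(k+1)\bar\zeta_{k+1}-k\bar\zeta_k$. So $x_{k+1}-x_k=O(q_n)$ for $n-M\le k\le n$, and therefore $\tilde x_n^i-x_n=O(q_n)$. By (2.1) and the definition of $\epsilon_n$,

$$n(x_{n+1}-x_n)=I_{n+1}Dx_n+g_n+\zeta_n+O(\epsilon_n|x_n|+q_n).\tag{3.3}$$

The other choice of gain multiplies each coordinate of the increment by $1+O(1/n)$. This changes the left side by $O(q_n)$, so (3.3) holds for it too.

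*The two running means.* Directly from the definitions,

$$n(\bar\zeta_{n+1}-\bar\zeta_n)=\zeta_n-\bar\zeta_{n+1},\qquad n(\bar I_{n+1}-\bar I_n)=I_{n+1}-\bar I_{n+1}.$$

Put $v_n=x_n-\bar\zeta_n$. The first identity removes $\zeta_n$ from (3.3), and the second gives the increment of $H_n$:

$$n(v_{n+1}-v_n)=I_{n+1}Dv_n+g_n+O(\epsilon_n|v_n|+q_n),$$

$$n(H_{n+1}-H_n)=A-I_{n+1}D+O(\epsilon_n).$$

Multiply the first line on the left by $H_{n+1}$, apply the second line to $v_n$, and add. Both $H_n$ and $H_{n+1}$ are $I+O(\epsilon_n)$, so the terms $I_{n+1}Dv_n$ cancel up to $O(\epsilon_n|v_n|)$. We obtain

$$n(H_{n+1}v_{n+1}-H_nv_n)=AH_nv_n+H_{n+1}g_n+O(\epsilon_n|v_n|+q_n).\tag{3.4}$$

*The comparison.* By (3.1), $z_{n+1}=(1+\frac1n)^A(z_n+\frac1nH_{n+1}g_n)$. Since $\epsilon_n\ge1/n$, this gives

$$n(z_{n+1}-z_n)=Az_n+H_{n+1}g_n+O(q_n).$$

Subtract this from (3.4) and put $w_n=H_nv_n-z_n$. As $|v_n|=O(|w_n|+|z_n|)$ and $\epsilon_n|z_n|\le q_n$,

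$$w_{n+1}=\Big(I+\frac An\Big)w_n+\frac1n\,O(\epsilon_n|w_n|+q_n).$$

By (2.2), and because $\epsilon_n\to0$ and $\alpha<a$, we get $|w_{n+1}|\le(1-\alpha/n)|w_n|+O(q_n/n)$. Now $1-\alpha/n\le(1+1/n)^{-\alpha}$, so

$$(n+1)^\alpha|w_{n+1}|\le n^\alpha|w_n|+O(n^{\alpha-1}q_n).$$

Summation yields $|w_n|=O((Tq)_n)$; the starting value is absorbed because $q_1\ge1$. Finally,

$$x_n-z_n=w_n+(I-H_n)v_n+\bar\zeta_n=O(|w_n|+q_n).\qquad\blacksquare$$

The rate theorem is the case $g=0$.

**Theorem 1.** *Under* (C1)–(C4), $x_n=o(n^{-\delta})$ *almost surely.*

*Proof.* Take $g_n=0$, so that $z_n=0$ and

$$n\bar\zeta_n^i=\sum_{j=0}^{N_i(n)-1}(\phi_j^i+\psi_j^i).$$

This is $o(n^{1-\delta})$, by Kronecker's lemma for the $\phi_j^i$ and by $\psi_j^i=o(j^{-\delta})$ for the rest. Hence $q_n=o(n^{-\delta})$. Also $\xi_n=o(n)$, because the terms of the series in (C4) tend to $0$. Apply Lemma 1 and (3.2). $\blacksquare$

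**Remark.** The printed condition (A2) of [1] asks only that $\sum_j\phi_j^i/\tau_j^i$ converge, and this is not enough. Take $r=1$, $y_j=1$, $b(x)=-x$ and $\xi_n=\phi_n=1/\log^2(n+2)$. The printed conditions hold, but

$$x_{n+1}=\frac1n\sum_{k=1}^n\xi_k\sim\frac1{\log^2n},$$

which is not $o(n^{-\delta})$ for any $\delta>0$.

## §4. Asymptotic Normality

We now replace (C4) by conditions (A4) and (A5) of [1], with their independence assumptions written out.

**(C5)** For constants $c_0,\dots,c_L$,

$$\xi^i_{\tau_j^i}=\psi_j^i+\sum_{l=0}^Lc_l\gamma_{j-l}^i,\qquad \sqrt j\,\psi_j^i\to0\ \text{ a.s.}$$

The variables $\gamma_j^i$ ($i\le r$, $j\ge-L$) are mutually independent, and their family is independent of the clocks. They have mean $0$ and variance $\sigma_i^2$, and for every $K>0$,

$$E\big[(\gamma_j^i)^2;\ |\gamma_j^i|>K\sqrt j\,\big]\to0\quad\text{as } j\to\infty.$$

Since $j\le\tau_j^i\le Mj$, it makes no difference whether $\sqrt j$ or $\sqrt{\tau_j^i}$ is used here. Moreover, (C5) implies (C4) for every $\delta\in(0,\frac12)$. Indeed, given the clocks, each series $\sum_j(\tau_j^i)^{\delta-1}\gamma_{j-l}^i$ has independent centered terms with summable variances. In particular $\xi_n=o(n)$ a.s.

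Define

$$c=\sum_{l=0}^Lc_l,\qquad R=c^2\operatorname{diag}(\sigma_1^2,\dots,\sigma_r^2),\qquad F(t)=t^{-A-I},$$

$$\Sigma=\int_0^1F(t)\,\mu^{-1}R\,F(t)'\,dt.\tag{4.1}$$

The integral converges, since $|F(t)|\le t^{a-1}$ by (2.2) and $a>\frac12$. In (3.1) we choose

$$g_k^i=c\,I_{k+1}^i\,\gamma^i_{N_i(k)}.$$

Each innovation occurs at most once among the $g_k^i$. Given the clocks, the $g_k^i$ are therefore independent and centered, and $g_k$ has covariance $I_{k+1}R$.

We use the Lindeberg–Feller theorem [14, Proposition 2.27]. It states that the row sums of an array of centered random vectors $X$, independent within each row, converge in law to $N(0,\Sigma)$ if their covariances tend to $\Sigma$ and $\sum E[|X|^2;|X|>\theta]\to0$ for every $\theta>0$.

**Lemma 2.** *Under* (C2), (C3) *and* (C5), $E|z_n|^2=O(1/n)$ *and* $\sqrt n\,z_n\xrightarrow{D}N(0,\Sigma)$.

*Proof.* Fix a realization of the clocks satisfying (C2). Then $\sqrt n\,z_n$ is the sum of the independent centered vectors

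$$X_{nki}=n^{-1/2}F(k/n)H_{k+1}e_i\,g_k^i\qquad(1\le k<n,\ i\le r),$$

where $e_i$ is the $i$th coordinate vector. Put $p_{nk}=n^{-1}(k/n)^{2a-2}$. Since $a>\frac12$, the sums $\sum_{k<n}p_{nk}$ are bounded, $p_{nk}\to0$ for each fixed $k$, and $p_{nk}\le1/k$. With a constant $C$ that does not depend on the clocks,

$$|X_{nki}|^2\le C\,p_{nk}(g_k^i)^2\le C\,(g_k^i)^2/k.$$

The first inequality gives $E|z_n|^2=O(1/n)$. The two together bound the Lindeberg sum by

$$C\sum_{k,i}p_{nk}\,E\big[(g_k^i)^2;\ (g_k^i)^2>\theta^2k/C\big].$$

The expectations tend to $0$ as $k\to\infty$, by (C5) and because $k\ge N_i(k)\to\infty$. So the Lindeberg sum tends to $0$.

The covariance of $\sqrt n\,z_n$ is

$$\frac1n\sum_{k=1}^{n-1}F(k/n)\,Q_k\,F(k/n)',\qquad Q_k=H_{k+1}I_{k+1}RH_{k+1}'.$$

The $Q_k$ are bounded and their running means tend to $\mu^{-1}R$. Convergence to the integral (4.1) is therefore immediate if $F$ is replaced by a step function. It follows for $F$ itself, because $F$ is uniformly continuous on each $[s,1]$, while the range $(0,s]$ contributes $O(s^{2a-1})$ to both the sum and the integral.

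Thus $\sqrt n\,z_n\xrightarrow{D}N(0,\Sigma)$ for almost every realization of the clocks. As $\Sigma$ is nonrandom, bounded convergence removes the conditioning. $\blacksquare$

**Theorem 2.** *Under* (C1)–(C3) *and* (C5),

$$\sqrt n\,x_n\xrightarrow{D}N(0,\Sigma),$$

*where* $\Sigma$, *given by* (4.1), *is the unique solution of*

$$\big(\mu^{-1}D+\tfrac12I\big)\Sigma+\Sigma\big(\mu^{-1}D+\tfrac12I\big)'+\mu^{-1}R=0.\tag{4.2}$$

*Proof.* With $N=N_i(n)$, the moving average telescopes:

$$n\bar\zeta_n^i=\sum_{j=0}^{N-1}\psi_j^i+\sum_{l=1}^Lc_l\sum_{m=1}^l\big(\gamma_{-m}^i-\gamma_{N-m}^i\big).$$

The first sum is $o(\sqrt n)$ a.s. The second is bounded in $L^1$, because $N$ is independent of the innovations. The $g_k$ are also bounded in $L^1$. By Lemma 2 and bounded convergence,

$$E\big(\epsilon_n|z_n|\big)\le(E\epsilon_n^2)^{1/2}(E|z_n|^2)^{1/2}=o(n^{-1/2}).$$

Hence $q_n\le q_n^*+q_n^{**}$ with nonnegative terms, where $q_n^*=o(n^{-1/2})$ a.s. and $Eq_n^{**}=o(n^{-1/2})$.

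Apply (3.2) to $q^*$ along each path, and to the sequence $Eq_n^{**}$. This shows that $\sqrt n\,(Tq)_n\to0$ in probability. By Lemma 1, $\sup_n|x_n-z_n|/(Tq)_n$ is finite a.s. So $\sqrt n\,(x_n-z_n)\to0$ in probability, and Lemma 2 gives the limit law.

Equation (4.2) results from integrating the derivative of $tF(t)\mu^{-1}RF(t)'$ over $(0,1]$. Its solution is unique because $A+\frac12I$ is stable. $\blacksquare$

Theorem 2 covers both the diagonal and the general case of [1]. Substitution in (4.2) gives two explicit formulas.

**Corollary.** *Assume the conditions of Theorem* 2. *If* $D=\operatorname{diag}(-\lambda_1,\dots,-\lambda_r)$, *then*

$$\Sigma=\operatorname{diag}(s_1,\dots,s_r),\qquad s_i=\frac{c^2\sigma_i^2}{2\lambda_i-\mu^i}.$$

*If instead* $D$ *is general and* $R=sI$, *then* $\Sigma=s(-2D-\mu)^{-1}$.

**Remark.** The numbers $s_i$ are those of Lemma 4 in [1], once the sums over the $c_l$ there are started at $0$. Theorem 2 of [1], however, gives the variances as $s_i/\mu^i$. The extra factor is incorrect. Take $r=1$, $y_j=2$, $b(x)=-2x$, independent standard normal noise $\gamma_j$, and the gain $1/\tau_j$. Then

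$$x_{2j+2}=\frac{\gamma_1+\dots+\gamma_j}{2j},$$

so the limiting variance of $\sqrt n\,x_n$ is $s_1=\frac12$, not $\frac14$.

The formula in Theorem 3 of [1] and its corollary fails even when $\mu=R=I$. It then makes the limiting covariance of $\sqrt n\,x_n$ diagonal, whereas $(-2D-I)^{-1}$ is diagonal only if $D$ is.

**Remark.** The symmetry of $D$ and the inequality $\rho>M/2$ entered the two theorems only through (2.2). Suppose instead that every eigenvalue of $\mu^{-1}D$ has real part less than $-\frac12$. Lyapunov's theorem then supplies a Euclidean norm in which (2.2) holds for some $a>\frac12$. With the other conditions unchanged, Theorems 1 and 2 remain valid with the same proofs.
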